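# How Fast Can the State of a Generator Be Observed from Phasor Measurements? The Case of the Fourth Order Flux-Decay Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several convergent observers are available for a generator described by the fourth order flux-decay model and monitored by a Phasor Measurement Unit (PMU). We determine how fast any observer of its rotor angle and internal voltages can be in the worst case. The model has no stator resistance or transient saliency, and its inputs are measured. Its electrical parameters are known and obey two common inequalities, while its inertia is not known exactly. The internal voltages range over a box, the direct-axis current is nonnegative, and the voltage ratings exceed explicit thresholds. In this setting we compute the minimax error, up to constant factors, for all times and all noise levels up to one per unit. If a minimum load is guaranteed, exact reconstruction is possible precisely after a dead time, which we give in closed form. If no-load operation is allowed, the best exponential rate compatible with a finite noise gain is exactly $2/T_{q0}'$. If reverse power is allowed, it is $1/T_{q0}'$. The lower bounds come from explicit pairs of trajectories, and they are attained by a batch estimator.

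## I. Introduction

Protection and control schemes that rely on PMUs need the internal state of a generator within a fraction of a second [5]. Convergence of an observer is therefore only part of what matters. One also needs to know how long it takes, and whether a better design could shorten the wait.

For the third order flux-decay model there is no wait, since Lorenz-Meyer *et al.* [2] recover the load angle and the internal voltage algebraically. Bobtsov *et al.* [1] showed that this is impossible for the fourth order model. They proposed a generalized parameter estimation-based observer (GPEBO), combined with dynamic regressor extension and mixing (DREM). It converges under an excitation condition, and on a given exciting trajectory it can be accelerated by raising a gain. The sequel [3] covers saliency and stator losses, using exactly known mechanical parameters. Local observability along generic trajectories is certified in [4]. To our knowledge, no limit on the transient performance of *all* observers has been established for this model.

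In this paper we find that limit for the model of [1], under Assumptions 1–3 below. With $T$ seconds of data and noise of amplitude $\varepsilon\le1$, the smallest possible worst-case error is of order

$$
\varepsilon+e^{-T/T'_{q0}}\Big[m(T)+\sqrt{m(T)^2+4\varepsilon}\,\Big],
$$

where $m$ is an explicit decreasing function. The gap between the third and fourth order models is thus larger than the static one found in [1]. An exponential load ramp can hide the rotor angle from the whole measurement history, and we compute exactly for how long.

Indistinguishable trajectories were used to study sensorless motors in [7], [8]. The reduction of worst-case estimation to pairs of trajectories is classical [9], and analogous limits for differentiators appear in [10]. Extracting the rotor angle from the quadrature-axis equation is an earlier idea [6], also used in [3]. The contribution here is the construction of the extremal trajectories and the matching upper bound.

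As in the decentralized setting of [1], [2], we study one generator, on which the network acts through the terminal voltage.

## II. Mathematical Model and Problem Formulation

The model of [1] is

$$
\begin{aligned}
\dot x_1&=x_2, &\dot x_2&=-a_0x_2+b_0(u_1-P),\\
\dot x_3&=-a_2x_3+b_2v_d,\qquad &\dot x_4&=-a_1x_4+b_1v_q+c_1u_2 .
\end{aligned}\tag{1}
$$

Here $x_1$ is the rotor angle, $x_2$ the speed, $x_3=E_d'$ and $x_4=E_q'$. The inputs are the mechanical power $u_1$ and the field voltage $u_2$. The coefficient $b_0$ is inversely proportional to the inertia. With $x':=x_d'=x_q'$, the positive electrical constants are

$$
c_1=\frac1{T_{d0}'},\quad b_1=\frac{x_d-x'}{x'T_{d0}'},\quad a_1=b_1+c_1,\qquad
\alpha:=\frac1{T_{q0}'},\quad b_2=\frac{x_q-x'}{x'T_{q0}'},\quad a_2=b_2+\alpha .
$$

The PMU gives the terminal voltage and current phasors $V$ and $I$, or equivalently $V$ and $E:=V+jx'I$. In complex form, the output equations of [1] read

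$$
z:=x_4+jx_3=\overline E e^{jx_1},\qquad v:=v_q+jv_d=\overline V e^{jx_1}.\tag{2}
$$

The active power is $P=\operatorname{Im}(E\overline V)/x'$, and the direct-axis current is $I_d=(x_4-v_q)/x'$.

**Assumption 1.** The *record* $r:=(V,E,u_1,u_2)$ is measured. All parameters are known except $b_0$, which lies in a known interval $[b_0^-,b_0^+]$ with $0<b_0^-<b_0^+$.

**Assumption 2.** $b_2>b_1$ and $x_d\ge x_q$.

Define

$$
\nu:=1-\frac{b_1}{b_2}\in(0,1),\qquad
\lambda:=\frac{a_2b_1}{b_2}-a_1=\frac{x_d-x_q}{T_{d0}'(x_q-x')}\ge0,\qquad
\beta:=\frac{\alpha+\lambda}{\nu}>\alpha .
$$

A solution of (1), (2) on $[0,\infty)$, with $b_0\in[b_0^-,b_0^+]$ and piecewise continuous $u$ and $V$, is *admissible* if at all times

$$
l_3\le x_3\le h_3,\quad l_4\le x_4\le h_4,\quad I_d\ge0,\quad |V|\le V_M,\quad |u_2|\le U_M .\tag{3}
$$

The limits are known, with $0<l_4<h_4$ and $-h_3\le l_3<h_3$. Put

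$$
K:=h_3\,(h_4/l_4)^{1/\nu},\qquad m(T):=Ke^{-\beta T}-l_3 .
$$

If $l_3>0$, the function $m$ vanishes at

$$
T_*:=\frac{\nu\ln(h_3/l_3)+\ln(h_4/l_4)}{\alpha+\lambda},\tag{4}
$$

and we set $k_*:=\ln(h_4/l_4)/T_*$. If $l_3\le0$, we set $T_*:=\infty$ and $k_*:=0$.

**Assumption 3.** The ratings satisfy

$$
V_M^2>h_4^2+\frac{(a_2+\beta)^2}{b_2^2}h_3^2,\qquad U_M>h_4\max\{1,\;k_*/c_1-1\}.
$$

Let $\|r\|_T$ be the supremum over $[0,T]$ of the moduli of the components of $r$. As in [1, Proposition 2], the quantities to be estimated are $(x_1,x_3,x_4)$. The error is measured by

$$
\operatorname{dist}(\hat x,x):=|e^{j\hat x_1}-e^{jx_1}|+|\hat z-z| .
$$

**Problem Formulation.** An *observer* is any rule that assigns an estimate $\hat x(T)$ to data $\hat r$ on $[0,T]$. Determine the minimax error

$$
\mathcal R(T,\varepsilon):=\inf_{\text{observers}}\ \sup_{x\text{ admissible},\ \|\hat r-r\|_T\le\varepsilon}\operatorname{dist}(\hat x(T),x(T)).
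$$

**Remark 1.** Assumption 1 gives the observer more information than [1, Assumption 1], where only the electrical parameters are known. Our lower bounds therefore cover every observer permitted there.

**Remark 2.** The condition $I_d\ge0$ holds whenever the machine delivers active and reactive power with a load angle in $[0,\pi/2]$. In steady state $x_3$ is proportional to the quadrature-axis current. We accordingly call the cases $l_3>0$, $l_3=0$ and $l_3<0$ *minimum load*, *no-load allowed* and *reverse power allowed*.

**Notation.** The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the electrical parameters and the limits in (3). We write

$$
X(T,\varepsilon):=\tfrac12\Big[m(T)+\sqrt{m(T)^2+4\varepsilon}\,\Big],\qquad
B(T,\varepsilon):=\varepsilon+e^{-\alpha T}X(T,\varepsilon).
$$

Thus $X\ge\max\{m,0\}$ and $X(X-m)=\varepsilon$.

## III. Reparameterization of a Pair of Trajectories

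Two admissible trajectories $x^+,x^-$ form an *$\varepsilon$-pair on $[0,T]$* if $\|r^+-r^-\|_T\le2\varepsilon$. Both are then compatible with the data $(r^++r^-)/2$, so

$$
\mathcal R(T,\varepsilon)\ge\tfrac12\operatorname{dist}(x^+(T),x^-(T)).\tag{5}
$$

We describe a pair by its means and half-differences,

$$
z^\pm=s\pm d,\qquad v^\pm=w\pm f,\qquad \mu:=d_3/s_4,
$$

where $s=s_4+js_3$, $d=d_4+jd_3$ and $w=w_q+jw_d$.

**Lemma 1.** For every $\varepsilon\ge0$, an $\varepsilon$-pair satisfies the following on $[0,T]$, with derivatives understood almost everywhere.

**C1** $n:=d_4+\mu s_3=O(\varepsilon)$.

**C2** $\dot d_3=-a(t)d_3+O(\varepsilon)$, where $\alpha\le a(t)\le C$.

**C3** $\nu\mu\dot s_3+\dot\mu s_3-\lambda\mu s_3=\dot n+O(\varepsilon)$.

*Proof.* By (2),

$$
4s_4n=|z^+|^2-|z^-|^2=|E^+|^2-|E^-|^2=O(\varepsilon).
$$

Since $s_4\ge l_4$, this proves C1. Note that $d=j\mu s+n$. Again by (2),

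$$
2|fs-wd|=|v^+z^--v^-z^+|=|V^+E^--V^-E^+|=O(\varepsilon).
$$

Hence $f=j\mu w+O(\varepsilon)$, and subtracting the two copies of (1) gives

$$
\dot d_3=-a_2d_3+b_2\mu w_q+O(\varepsilon),\qquad
\dot d_4=-a_1d_4-b_1\mu w_d+O(\varepsilon).
$$

The first equation is C2 with $a:=a_2-b_2w_q/s_4$, because $I_d^\pm\ge0$ implies $w_q\le s_4$. In the second, substitute $d_4=n-\mu s_3$ and $b_2w_d=\dot s_3+a_2s_3$. The result is

$$
\dot n-\dot\mu s_3-\mu\dot s_3=-(1-\nu)\mu\dot s_3-\lambda\mu s_3+O(\varepsilon),
$$

which is C3. ∎

**Remark 3.** The terminal voltage has disappeared from C3. For $\varepsilon=0$ and $\mu>0$, it says that

$$
H:=s_3\,\mu^{1/\nu}e^{-\lambda t/\nu}\tag{6}
$$

is constant, whatever the network does. By C2 the ambiguity $\mu$ decays, so it can remain hidden only if $s_3$ is zero or grows exponentially. This is the mechanism behind both bounds.

## IV. Proposed Indistinguishable Trajectories

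### A. Derivation of the inputs

**Lemma 2.** Let $s_3$, $s_4>0$ and $d_3>0$ be smooth functions on $[0,T]$. Define

$$
\mu:=\frac{d_3}{s_4},\quad \delta:=-\alpha-\frac{\dot d_3}{d_3},\quad
w_q:=\Big(1-\frac{\delta}{b_2}\Big)s_4,\quad w_d:=\frac{\dot s_3+a_2s_3}{b_2}.
$$

There are solutions $x^\pm$ of (1), (2) on $[0,T]$, with $b_0=b_0^\pm$, such that $z^\pm=s(1\pm j\mu)$, $v^\pm=w(1\pm j\mu)$, and the following hold.

**P1** They have the same $V$, $E$ and $u_1$, and $x_1^+-x_1^-=2\arctan\mu$.

**P2** $c_1u_2^\pm=\dot s_4+(c_1+b_1\delta/b_2)s_4\mp(\nu\mu\dot s_3+\dot\mu s_3-\lambda\mu s_3)$.

**P3** $b_2x'I_d^\pm=\delta s_4\pm\mu(\dot s_3+\alpha s_3)$.

**P4** If they satisfy (3) on $[0,T]$, they extend to bounded admissible trajectories.

*Proof.* In components,

$$
x_3^\pm=s_3\pm d_3,\quad x_4^\pm=s_4\mp\mu s_3,\quad v_d^\pm=w_d\pm\mu w_q,\quad v_q^\pm=w_q\mp\mu w_d .
$$

The equation for $x_3$ holds by the choice of $w_d$ and the identity $b_2\mu w_q=\dot d_3+a_2d_3$. Define $u_2^\pm$ by the equation for $x_4$. Substitution then gives P2 and P3.

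Next let $\vartheta:=\arctan\mu$, and set

$$
x_1^\pm:=\frac{2b_0^\pm\vartheta}{b_0^+-b_0^-},\qquad x_2^\pm:=\dot x_1^\pm .
$$

Then $x_1^+-\vartheta=x_1^-+\vartheta$. Since $1\pm j\mu=e^{\pm j\vartheta}/\cos\vartheta$, the phasors $V$ and $E$ defined by (2) are the same for both signs, and so is $P$. Both swing equations hold with

$$
u_1:=P+\frac{2(\ddot\vartheta+a_0\dot\vartheta)}{b_0^+-b_0^-},
$$

which proves P1.

For $t>T$, apply to each solution

$$
v=x_4+ja_2x_3/b_2,\qquad u_2=x_4,\qquad u_1=P.\tag{7}
$$

This keeps $z$ constant with $I_d=0$, and $x_2$ decays exponentially. The ratings are respected by Assumption 3, which proves P4. ∎

We apply the lemma to exponentials,

$$
s_3=p_3e^{gt},\qquad s_4=p_4e^{-kt},\qquad d_3=D_0e^{-(\alpha+\delta)t},\tag{8}
$$

with constant $\delta$. For these, P2 becomes

$$
c_1u_2^\pm=(c_1-k+b_1\delta/b_2)s_4\pm\zeta\mu s_3,\qquad \zeta:=\nu(\beta-g)+\delta-k.\tag{9}
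$$

Thus (8) gives an $\varepsilon$-pair as soon as (3) holds and $|\zeta\mu s_3|\le c_1\varepsilon$ on $[0,T]$.

### B. The load ramp

**Lemma 3.** There is $c>0$ with the following property. Suppose that either

- $l_3>0$ and $(T,\varepsilon)$ is sufficiently close to $(T_*,0)$, or
- $l_3=0$, $\varepsilon=0$ and $T$ is sufficiently large.

Then there is an $\varepsilon$-pair on $[0,T]$ with $d_3(t)\ge ce^{-\alpha T}X(T,\varepsilon)$ for all $t\le T$.

*Proof.* We may assume $X>0$. Let $M:=h_3/l_4$, and let $c\in(0,1]$ be fixed later. Define

$$
D:=ce^{-\alpha T}X,\qquad \delta:=\frac{(2\beta+\alpha)MD}{l_4},\qquad \zeta:=\frac{\nu(X-m)e^{\beta T}}{KT}.
$$

In (8) take

$$
p_4:=h_4-MD,\qquad k:=\frac1T\ln\frac{h_4-MD}{l_4+MD},\qquad g:=\beta+\frac{\delta-k-\zeta}{\nu},
$$

$$
p_3:=(h_3-D)e^{-gT},\qquad D_0:=De^{(\alpha+\delta)T}.
$$

The value of $\zeta$ agrees with (9). At time $T$ we have $d_3=D$, $s_3=h_3-D$ and $s_4=l_4+MD$.

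In either limit, $X$, $D(1+T)$, $\zeta(1+T)$ and $D_0$ tend to zero, uniformly in $c$. In the second case $\zeta=0$ exactly. Also $k\to k_*$ and $g\to g_*:=\beta-k_*/\nu$. We have $g_*=\ln(h_3/l_3)/T_*$ in the first case and $g_*=\beta$ in the second, so $0<g_*\le\beta$. Finally,

$$
\begin{aligned}
p_3&=(h_3-D)\Big(\frac{h_4-MD}{l_4+MD}\Big)^{1/\nu}e^{-\beta T}e^{(\zeta-\delta)T/\nu}\\
&=Ke^{-\beta T}e^{\zeta T/\nu}\big[1+O(D(1+T))\big],
\end{aligned}\tag{10}
$$

so $p_3\to l_3$. We now check each requirement close to the limit.

*Range of $x_4$.* The logarithmic derivative of $\mu s_3$ is

$$
g+k-\alpha-\delta=(1-\nu)g+\lambda-\zeta>0 .
$$

Hence $0<\mu s_3\le\mu(T)s_3(T)\le MD$. Since $s_4$ decreases from $h_4-MD$ to $l_4+MD$, both $x_4^\pm$ lie in $[l_4,h_4]$.

*Sign of $I_d$.* We have $\mu|\dot s_3+\alpha s_3|\le(2\beta+\alpha)MD\le\delta s_4$, so P3 gives $I_d^\pm\ge0$.

*Range of $x_3$.* The function $x_3^+=s_3+d_3$ is convex. It equals $h_3$ at $T$ and $p_3+D_0<h_3$ at $0$, so $x_3^-<x_3^+\le h_3$. The function $x_3^-$ is increasing, so it remains to show $p_3-D_0\ge l_3$. The choice of $\zeta$ gives

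$$
Ke^{-\beta T}e^{\zeta T/\nu}\ge Ke^{-\beta T}+X-m=l_3+X .
$$

Moreover $D_0\le2cX$, and $D(1+T)\le CcX$ because $(1+T)e^{-\alpha T}$ is bounded. By (10),

$$
p_3-D_0\ge l_3+X-CcX,
$$

with $C$ independent of $c$. This is at least $l_3$ for small $c$.

*Ratings.* Since $\mu\le D_0/l_4\to0$,

$$
|v^\pm|^2\le h_4^2+\frac{(a_2+\beta)^2}{b_2^2}h_3^2+o(1),\qquad
|u_2^\pm|\le h_4|1-k_*/c_1|+o(1).
$$

Assumption 3 covers both.

*Mismatch of the records.* It vanishes in the second case. In the first, $T$ is close to $T_*\in(0,\infty)$, and

$$
|\zeta\mu s_3|\le MD\zeta\le CcX(X-m)=Cc\varepsilon .
$$

This is at most $c_1\varepsilon$ for small $c$, which completes the proof. ∎

### C. Three elementary pairs

**Lemma 4.** For all $T\ge0$ and $0\le\varepsilon\le1$, there are $\varepsilon$-pairs whose distance at time $T$ is at least

- **(i)** $c\varepsilon$, for any $l_3$;
- **(ii)** $c\sqrt\varepsilon\,e^{-\alpha T}$, if $l_3=0$;
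- **(iii)** $ce^{-\alpha T}$, if $l_3<0$.

*Proof.* For (i), take an equilibrium given by (7) and a copy of it with $x_1$ increased by $c\varepsilon$. The records differ only by a rotation of $V$ and $E$ through that angle.

For the other two, use (8) with $g=-\alpha$, $k=\delta=0$ and $p_4=(l_4+h_4)/2$. Then $v^\pm=z^\pm$, so the current is zero and the voltage rating holds whenever $z^\pm$ lies in the box.

For (ii), with $\varepsilon>0$, take $p_3=D_0=c\sqrt\varepsilon$. Then $x_3^-=0$, $x_3^+=2c\sqrt\varepsilon e^{-\alpha t}$ and $0<\mu s_3\le c^2\varepsilon/p_4$. By (9), this is an $\varepsilon$-pair for small $c$.

For (iii), take $p_3=0$ and $D_0=|l_3|$. Then $x_3^\pm=\pm|l_3|e^{-\alpha t}$ and $x_4^\pm=u_2^\pm=p_4$, and the records coincide. ∎

## V. An Optimal Observer

### A. Bound on the ambiguity

The next lemma shows that the pairs above are extremal up to a constant factor.

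**Lemma 5.** For all $T,\varepsilon\ge0$, every $\varepsilon$-pair on $[0,T]$ satisfies

$$
\operatorname{dist}(x^+(T),x^-(T))\le CB(T,\varepsilon).
$$

*Proof.* By C1 and $e^{jx_1}=z/\overline E$, the distance is at most $C(|d_3(T)|+\varepsilon)$. Label the pair so that $D:=d_3(T)\ge0$. Let $C_0\varepsilon$ bound the remainder in C2, and put $\sigma:=C_0\varepsilon/\alpha$. If $D\le2\sigma$ we are done, so assume $D>2\sigma$.

By C2, the function $(d_3-\sigma)e^{\alpha t}$ is nonincreasing wherever $d_3>0$. Going backward from $T$, we find $d_3\ge D$ on all of $[0,T]$. With $D_0:=d_3(0)$, it follows that

$$
d_3(t)\le D_0e^{-\alpha t}+\sigma\qquad\text{and hence}\qquad d_3(t)\le2D_0e^{-\alpha t}.\tag{11}
$$

By C3, the function $H$ in (6) satisfies

$$
\dot H=\phi\,[\dot n+O(\varepsilon)],\qquad \phi:=\nu^{-1}\mu^{1/\nu-1}e^{-\lambda t/\nu}.
$$

The ratio $\dot\mu/\mu=\dot d_3/d_3-\dot s_4/s_4$ is bounded, by C2, the inequality $d_3>2\sigma$, and (3). Therefore $|\dot\phi|\le C\phi$. Also, by (11) and $\lambda\ge0$,

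$$
\phi(t)\le C\mu(0)^{1/\nu-1}e^{-\alpha(1/\nu-1)t},
$$

and the exponential is integrable because $\nu<1$. Integrating $\phi\dot n$ by parts and using C1, we obtain

$$
|H(T)-H(0)|\le C\varepsilon\,\mu(0)^{1/\nu-1}.
$$

Divide by $\mu(0)^{1/\nu}$, and use $s_3(T)\le h_3$ together with the first inequality in (11). This gives

$$
s_3(0)\le K\Big(e^{-\alpha T}+\frac{\sigma}{D_0}\Big)^{1/\nu}e^{-\lambda T/\nu}+\frac{C\varepsilon}{D_0}
\le Ke^{-\beta T}+\frac{C'\varepsilon}{D_0},
$$

where $C'\ge1$. The last step uses the Lipschitz continuity of $y\mapsto y^{1/\nu}$ on $[0,2]$.

On the other hand, $s_3(0)-D_0=x_3^-(0)\ge l_3$. Hence

$$
D_0(D_0-m)\le C'\varepsilon\le C'X\,(C'X-m).
$$

The function $y(y-m)$ is strictly increasing for $y\ge\max\{m,0\}$, so $D_0\le C'X$. By (11), $D\le2C'e^{-\alpha T}X$. ∎

### B. Main result

Consider the following *best-fit observer*. Given $\hat r$ on $[0,T]$, choose admissible trajectories $x^{(i)}$ along which $\|r^{(i)}-\hat r\|_T$ tends to its infimum. Return any limit point of $(x_1^{(i)}(T)\bmod2\pi,\ z^{(i)}(T))$. This rule does not use the value of $\varepsilon$.

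**Proposition 1.** Consider the system (1), (2) with the limits (3), under Assumptions 1–3. There are $c,C>0$ such that

$$
\boxed{\;cB(T,\varepsilon)\le\mathcal R(T,\varepsilon)\le CB(T,\varepsilon)\quad\text{for all }T\ge0,\ 0\le\varepsilon\le1,\;}
$$

and the best-fit observer attains the upper bound. In particular:

**(a) Minimum load, $l_3>0$.** Exact reconstruction of all admissible trajectories from noise-free data is possible if and only if $T\ge T_*$, with $T_*$ given by (4). With noise, the minimax error is of order $\sqrt\varepsilon$ at $T=T_*$, and of order $\varepsilon$ at each fixed later time.

**(b) No-load allowed, $l_3=0$.** We have

$$
\mathcal R(T,\varepsilon)\asymp\varepsilon+\sqrt\varepsilon\,e^{-\alpha T}+e^{-(\alpha+\beta)T}.
$$

The best noise-free rate is $\alpha+\beta$. A uniform guarantee of the form $\text{const}\cdot(e^{-\kappa T}+\varepsilon)$ is achievable if and only if $\kappa\le2/T_{q0}'$.

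**(c) Reverse power allowed, $l_3<0$.** We have $\mathcal R(T,\varepsilon)\asymp\varepsilon+e^{-T/T_{q0}'}$.

*Proof.* The true trajectory fits the data within $\varepsilon$, so it forms an $(\varepsilon+o(1))$-pair with $x^{(i)}$. The upper bound follows from Lemma 5 and the continuity of $B$.

For the lower bound we use (5). Note that a $0$-pair is also an $\varepsilon$-pair, and that $X$ and $B$ are bounded on the range considered.

If $l_3<0$, then $B\le C(\varepsilon+e^{-\alpha T})$, and Lemma 4(i), (iii) suffice.

If $l_3=0$, then $X\le m+\sqrt\varepsilon$. Lemma 3 and Lemma 4(i), (ii) give the bound for all $T\ge T_1$, with $T_1$ fixed and large.

If $l_3>0$, Lemma 3 and Lemma 4(i) give the bound on a rectangle $[T_1,T_2]\times[0,\varepsilon_1]$ with $T_1<T_*<T_2$. For $T\ge T_2$ we have $X=\varepsilon/(X-m)\le\varepsilon/|m(T_2)|$. Thus $B\le C\varepsilon$ whenever $T\ge T_2$ or $\varepsilon\ge\varepsilon_1$, and Lemma 4(i) applies there.

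The remaining case is $l_3\ge0$ and $T\le T_1$. Restrict to $[0,T]$ the $0$-pair that Lemma 3 provides on $[0,T_1]$. Its separation is at least a positive constant, because $m(T_1)>0$. This proves the lower bound.

The orders in (a)–(c) are read off from $B$. For the last claim in (b), sufficiency follows from $\beta>\alpha$ and $2\sqrt\varepsilon e^{-\alpha T}\le\varepsilon+e^{-2\alpha T}$. For necessity, take $\varepsilon=e^{-\kappa T}$ with $\kappa>0$. The guarantee forces $e^{(\kappa/2-\alpha)T}$ to stay bounded, so $\kappa\le2\alpha$. ∎

**Remark 4.** By P1 and the proof of Lemma 4(i), the lower bound holds for the rotor angle alone. Lemmas 1 and 5 never use $u_1$, so the proposition also holds when the mechanical power is not measured. The bounds concern the worst case, and individual trajectories may be reconstructed sooner.

**Remark 5.** The constants do not depend on the width of $[b_0^-,b_0^+]$. However, the rotor motion in Lemma 2 grows as that interval shrinks, which (3) permits because it limits neither $x_2$ nor $u_1$. The lower bound is not claimed when $u_1$ is measured and the inertia is known exactly, as in [3].

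## VI. Numerical Illustration

### A. The optimal performance

The single machine example of [1] has $a_1=0.268$, $b_1=0.1564$, $c_1=0.1116$, $a_2=7.7462$ and $b_2=4.5204$. It satisfies Assumption 2, with $\alpha\approx3.226$, $\nu\approx0.965$, $\lambda\approx0$ and $\beta\approx3.341$. Take $x_4\in[0.9,1.1]$, $h_3=0.1$, $V_M=1.15$ and $U_M=2$. Assumption 3 then holds in each row below.

| $l_3$ | Optimal worst-case behavior |
|---|---|
| $0.01$ | Dead time $T_*\approx0.75$ s, about 45 cycles at 60 Hz |
| $0$ | Rate $6.57\ \mathrm s^{-1}$ without noise, $6.45\ \mathrm s^{-1}$ with finite noise gain |
| $-0.1$ | Rate $3.23\ \mathrm s^{-1}$ |

### B. The observers of [1]

Consider the open-circuit equilibrium $x_3=0$, $x_4=u_2=q\in[l_4,h_4]$, $V=E$, which is admissible when $l_3\le0$. There the matrix $A$ of [1, Lemma 3] equals $\operatorname{diag}(-\alpha,-c_1)$.

*1) GPEBO+DREM.* The transition matrix $\Phi$ of $A$ is diagonal, so the regressor entry $2(\Phi_{11}\Phi_{12}+\Phi_{21}\Phi_{22})$ vanishes identically. With the zero initial conditions used in [1], so does the DREM determinant. The excitation condition fails, the parameter estimate never moves, and $|\hat x_4-x_4|=qe^{-c_1t}$ for every gain. This rate is $0.11\ \mathrm s^{-1}$. The noise-free optimum for $l_3=0$ is about 59 times larger.

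*2) Gradient-descent observer.* With gain $\Gamma=\gamma I$, the axis $\hat x_3=0$ is invariant, and on it

$$
\dot{\hat x}_4=(q-\hat x_4)\,[\,c_1+\gamma\hat x_4(q+\hat x_4)\,].
$$

If $\gamma q^2\ge4c_1$, the bracket has a negative root, so the observer is not globally convergent. Otherwise the error on this axis decays at the asymptotic rate $c_1+2\gamma q^2<9c_1\approx1.0\ \mathrm s^{-1}$.

## VII. Conclusion and Future Research

Under Assumptions 1–3 and the operating limits (3), we have determined the minimax observation error of the fourth order flux-decay model up to constants. The dead time and the optimal exponential rates are exact, and no choice of observer structure or gain can improve them.

The best-fit observer uses the whole record, and we have not given it a finite-dimensional realization. Finding a low order recursive observer with rate $2/T_{q0}'$ and finite noise gain remains open. So does the exact limit with transient saliency or with exactly known inertia.
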